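\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{tw}{Theorem}
\newtheorem{cor}[tw]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Game Dynamics for Players Who Overmatch:\\ Approximate Universality and\\ Exponentially Many Stable Polymorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study large populations in which the attractiveness of a strategy is a Cobb--Douglas function of its payoff and its popularity, and all payoffs are positive. If the sensitivity to reinforcement $s$ is at most $1$, every symmetric two-person game has one mixed equilibrium, which attracts all interior states. We prove that for every fixed $s>1$ suitable games reproduce any polynomial vector field, on any ball and with arbitrarily small error, on a locally attracting invariant manifold. The number of strategies needed is linear in the dimension and in the number of multiplications in the field. In particular, there are games with $K\ge3$ strategies and at least $2^{K-3}$ stable polymorphic equilibria. For $s=2$ this is optimal up to a factor of $4$. For every $s>1$ and even $K\ge16$, games of common interest can have $2^{\lfloor K/8\rfloor}$ stable polymorphisms. The convergence theorem, the approximation theorem and the lower bound $2^{K-3}$ extend to asymmetric and to $(n+1)$-person games, with $s$ replaced by $s_1s_2$ and $ns$ respectively.
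\end{abstract}

\section{Introduction}

People copy behaviors both because they pay and because they are common. P{\l}atkowski \cite{Pla} and P{\l}atkowski and Zakrzewski \cite{PZ} studied an imitation dynamics which combines the two motives. In its polymorphic equilibria the frequency of a strategy is proportional to the $s$-th power of its payoff. This is the generalized Matching Law of psychology, in which $s=1$ is called strict matching and $s>1$ overmatching \cite{Her,Baum}.

For symmetric two-person games with two strategies the model is completely understood. There are at most three polymorphisms, at most two of them are stable, and for $s\le1$ there is only one \cite{Pla}. Limit cycles occur in Rock--Paper--Scissors games \cite{RPS}. The paper \cite{PZ} gives further examples with two stable polymorphisms, and leaves open what happens with more behavioral types. How many stable states can such a population have, and what else can it do in the long run?

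Some information comes from statistical physics. For integer $s\ge2$ and a symmetric payoff matrix, the equilibrium equations are the fixed point equations of a spin system on a regular tree. The fully symmetric coordination game with $K$ strategies corresponds to the Potts model. It has up to $2^K-1$ equilibria \cite{KRK}, but at most $K+1$ of them are stable \cite[Theorems 4 and 8]{GSVY}.

We show that any amount of overmatching, however small, permits essentially every kind of dynamics. A polynomial vector field on $\R^d$ which can be evaluated with $m$ squarings is reproduced, with any prescribed accuracy, by a game with $d+m+1$ strategies. This gives games with $2^{K-3}$ stable polymorphisms for every $s>1$, whereas for $s=2$ no game has more than $2^{K-1}$. Games of common interest have a Lyapunov function and need a different construction. We find exponentially many stable polymorphisms there too, in arbitrarily small perturbations of a Potts matrix. We know of no earlier examples with exponentially many stable equilibria at a fixed sensitivity.

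Universality theorems for population models go back to Smale \cite{Smale}. Andrade, Frongillo and Piliouras \cite{AFP} proved one for the replicator dynamics, which formally has infinite sensitivity. The realization of a prescribed field on a slow manifold is a known method, cf. for example \cite{KV} for Lotka--Volterra systems and \cite{Dack} for reaction networks. Those models allow interactions of either sign. Here the linearization at every equilibrium is a multiple of $sP-I$ with a positive stochastic matrix $P$, and $s$ may be arbitrarily close to $1$. Our first step, Lemma \ref{normal}, shows that interactions of either sign nevertheless appear near a degenerate equilibrium of a coordination game.

Section II contains the model and the case of low sensitivity. Section III treats symmetric two-person games, section IV asymmetric games, and section V multi-person games. Section VI lists the limitations of the results and open problems. Two proofs are placed in the Appendix.

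\section{Model}

\subsection{Dynamics and classes of games}

Let $p=(p_1,\dots,p_K)$ be the frequencies of $K$ strategies, and $\nu_i$ the mean payoff of strategy $i$. We work in the open simplex. Following \cite{PZ}, the attractiveness of strategy $i$ is $u_i=p_i^{1-\alpha}\nu_i^{1-\beta}$, and $\dot p_i=u_i-p_i\sum_ju_j$. We take $0<\alpha\le1$ and $0\le\beta<1$. In terms of the sensitivity $s=(1-\beta)/\alpha$ the dynamics reads
\begin{equation}\label{dyn}
\dot p_i=p_i(\rho_i-\bar\rho),\qquad \rho_i=\Big(\frac{\nu_i^{\,s}}{p_i}\Big)^{\alpha},\qquad \bar\rho=\sum_jp_j\rho_j .
\end{equation}
Our proofs hold for (\ref{dyn}) with arbitrary fixed $\alpha,s>0$.

\emph{All games in this paper have strictly positive payoffs.} We consider the three classes of \cite{PZ}, and assign to each an effective sensitivity $\sigma$.
\begin{itemize}
\item Two-person symmetric games: $\nu=Ap$, where $A=(a_{ij})$ need not be a symmetric matrix. Here $\sigma=s$.
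\item Two-person asymmetric games: two populations with states $p,p'$ and payoffs $\nu=Ap'$, $\nu'=A'p$ follow (\ref{dyn}) with parameters $(\alpha_1,s_1)$ and $(\alpha_2,s_2)$. Here $\sigma=s_1s_2$.
\item Symmetric $(n+1)$-person games: $\nu_i=\sum a_{i;j_1\dots j_n}p_{j_1}\cdots p_{j_n}$, with coefficients symmetric in $j_1,\dots,j_n$. Here $\sigma=ns$.
\end{itemize}

A \emph{mixed equilibrium} (ME), or polymorphism, is an interior rest point, that is, a state in which the $\rho_i$ are equal within each population. We call it \emph{stable} if all eigenvalues of the linearization have negative real parts. Stable ME persist under small changes of the payoffs. For a two-person symmetric game the linearization, in the coordinates $\ln p_i$ taken modulo $\one=(1,\dots,1)$, is
\begin{equation}\label{lin}
\alpha\bar\rho\,(sP-I)\quad\text{on }\R^K/\R\one,\qquad P_{ij}=a_{ij}p_j/\nu_i .
\end{equation}

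\begin{tw}\label{low}
If $\sigma\le1$, then every game of the three classes has exactly one ME, and every interior trajectory converges to it.
\end{tw}

The proof is a standard use of Hilbert's projective metric \cite{Bir}, cf. the Appendix, part A. The rest of the paper concerns $\sigma>1$.

\subsection{Simulation of vector fields}

\begin{df}\label{sim}
A class of games \emph{simulates} a smooth vector field $f$ on $\R^d$ if the following holds. For every closed ball $B\subset\R^d$, integer $r\ge1$ and $\delta>0$ there are a game in the class, constants $\tau,\lambda,c>0$, and $C^{r+1}$ coordinates $(z,v)\in B\times\{|v|<c\}$ on a region of its interior state space, such that:

(i) on $\{v=0\}$ we have $\dot v=0$ and $\dot z=\tau\tilde f(z)$, where $\|\tilde f-f\|_{C^r(B)}<\delta$;

(ii) $\frac{d}{dt}Q_z(v)\le-\lambda Q_z(v)$ for some positive definite quadratic form $Q_z$ which is $C^1$ in $z$.
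\end{df}

Thus $\{v=0\}$ is an attracting manifold, which trajectories can leave only through its boundary. Every hyperbolic attractor of $f$ inside $B$, whether a point, a cycle or a strange attractor, persists for small $\delta$ and gives an attractor of the game. In particular a linearly stable zero of $f$ gives a stable ME. Indeed, the linearization there is block triangular by (i), and its $v$-block is stable by (ii).

\begin{df}\label{sq}
A polynomial vector field $f$ on $\R^d$ \emph{can be evaluated with $m$ squarings} if there are affine functions $\ell_1,\dots,\ell_m$ and an affine map $\ell$ such that
$$
w_j=\ell_j(z,w_1,\dots,w_{j-1})^2\quad(j=1,\dots,m),\qquad f(z)=\ell(z,w_1,\dots,w_m).
$$
\end{df}

Since $4xy=(x+y)^2-(x-y)^2$, a multiplication costs at most two squarings. Hence every polynomial field has such a representation.

We use Fenichel's theorem in the following form.

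\begin{lem}\label{fen}
Consider $\dot z=\eps G(z,y,\eps)$, $\dot y=H(z,y,\eps)$, with $G,H$ of class $C^{r+3}$. Let $h_0$ be a smooth function near a closed ball $B$ such that $H(z,h_0(z),0)=0$, and let all eigenvalues of $M(z)=\partial_yH(z,h_0(z),0)$ have negative real parts. Then there is a $C^{r+1}$ function $h(z,\eps)$ with $h(z,0)=h_0(z)$ such that, for small $\eps\geq0$, the vector field is tangent to the graph $y=h(z,\eps)$, $z\in B$. The coordinate $v=y-h(z,\eps)$ satisfies (ii) near this graph.
\end{lem}

\begin{proof}
For the existence of $h$ see \cite{Fen,Jones}. By tangency, $\dot v=\tilde M(z,v,\eps)v$, where $\tilde M$ is continuous and $\tilde M(z,0,0)=M(z)$. Put $Q_z(v)=\int_0^\infty|e^{tM(z)}v|^2dt$. Since $\dot z=O(\eps)$, we get $\dot Q=-(1+o(1))|v|^2$ as $(v,\eps)\to0$, uniformly on $B$.
\end{proof}

\section{Two-Person Symmetric Games}

In this section $s>1$ is fixed and $\theta=1/s$.

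\subsection{General results}

\begin{lem}\label{normal}
Let $\kappa_1,\dots,\kappa_N\in\R$, and let $L_1(x,\eps),\dots,L_N(x,\eps)$ be affine in $x\in\R^N$, with coefficients polynomial in $\eps$. Fix a ball in $\R^N$. For every small $\eps>0$ there are a game with $N+1$ strategies and affine coordinates $x$ on the simplex such that the ball lies in the open simplex, and on the ball, after a constant rescaling of time, the dynamics is
\begin{equation}\label{nf}
\dot x_i=\kappa_ix_i^2+L_i(x,\eps)+\eps^2R_i(x,\eps),\qquad i=1,\dots,N.
\end{equation}
The functions $R_i$ are smooth in $(x,\eps)$, also at $\eps=0$.
\end{lem}

\begin{proof}
Number the strategies $0,\dots,N$. Put $\eta=\eps^4$ and $\gamma=(1-\theta)/2$. Let $k_i=\kappa_i$ if $\kappa_i\ne0$, and $k_i=\eps^2$ otherwise. Let $\pi_0=1-N\eta$, and $\pi_i=\eta$ for $i\ge1$. Define the coordinates by
$$
p_i=\pi_i(1+\xi_i)\quad(i\ge0),\qquad \xi_i=\eta^2k_ix_i\quad(i\ge1),
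$$
and the payoffs by
\begin{equation}\label{pay}
\nu_i=\pi_i^\theta\,(1+\theta\xi_i+\theta g_i),\qquad g_0=0,\qquad g_i=\gamma\eta^4k_iL_i(x,\eps)\quad(i\ge1).
\end{equation}
These are affine functions on the simplex. Hence $\nu=Ap$, where $a_{ij}$ is the value of $\nu_i$ at the $j$-th vertex. On the closed simplex $\xi_i\ge-1$ and $|x_j|\le C\eta^{-3}\eps^{-2}$, so $|g_i|\le C'\eps^2$. As $\theta<1$, all $a_{ij}$ are positive for small $\eps$.

Now let $x$ lie in the given ball. Below, $O(\eta^j)$ denotes $\eta^j$ times a function smooth in $(x,\eps)$, also at $\eps=0$, and similarly for $O(\eps^j)$. From $\sum\pi_i\xi_i=0$ we get $\xi_0=O(\eta^3)$. The factors $\pi_i$ cancel in $\rho_i$, and so do the terms linear in $\xi_i$:
\begin{equation}\label{taylor}
\alpha^{-1}\ln\rho_i=s\ln(1+\theta\xi_i+\theta g_i)-\ln(1+\xi_i)=\gamma\xi_i^2+g_i+O(\eta^6).
\end{equation}
Thus $\rho_0=1+O(\eta^6)$, and for $i\ge1$
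$$
\rho_i=1+\alpha\gamma\eta^4k_i(k_ix_i^2+L_i)+O(\eta^6).
$$
Since $p_i=O(\eta)$ for $i\ge1$, we have $\bar\rho=1+O(\eta^5)$. The equation $\dot\xi_i=(1+\xi_i)(\rho_i-\bar\rho)$ becomes
$$
\dot x_i=\alpha\gamma\eta^2\big[k_ix_i^2+L_i+k_i^{-1}O(\eta)\big].
$$
Both $\eta/k_i$ and $k_i-\kappa_i$ are $O(\eps^2)$, which gives (\ref{nf}).
\end{proof}

In (\ref{nf}) each square occurs only in the equation of its own variable. The next proof shows how the other variables can read it.

\begin{tw}\label{univ}
Let $s>1$. If a vector field $f$ on $\R^d$ can be evaluated with $m$ squarings, then two-person symmetric games with $d+m+1$ strategies simulate $f$.
\end{tw}

\begin{proof}
For $m=0$ this follows from Lemma \ref{normal}, so let $m\ge1$. Fix $B,r,\delta$, and take $\ell,\ell_j,w_j(z)$ from Definition \ref{sq}. For $\kappa>0$ define affine functions $W_j$ of $(z,y)\in\R^d\times\R^m$ recursively by
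$$
\kappa W_j=y_j-\ell_j(z,W_1,\dots,W_{j-1}).
$$
Then $W_j$ depends only on $z,y_1,\dots,y_j$. Consider the system
\begin{equation}\label{circuit}
\dot z=\eps\,\ell(z,W),\qquad \dot y_j=\kappa y_j^2-\kappa W_j .
\end{equation}
By induction on $j$, the equations $\dot y=0$ are equivalent to
$$
y_j-\kappa y_j^2=\ell_j(z,y_1^2,\dots,y_{j-1}^2),\qquad j=1,\dots,m.
$$
We solve them successively by $y_j=2\ell_j/(1+\sqrt{1-4\kappa\ell_j})$. For small $\kappa$ this defines a function $y=h_0(z)$ near $B$. It is smooth in $(z,\kappa)$, also at $\kappa=0$, where $y_j^2=w_j(z)$. On its graph $W_j=y_j^2$. Therefore
$$
f_\kappa(z):=\ell\big(z,W(z,h_0(z))\big)\to f(z)\quad\text{in }C^r(B)\text{ as }\kappa\to0.
$$
The matrix $\partial\dot y/\partial y$ is triangular, with diagonal entries $2\kappa y_j-1$. Fix $\kappa$ so small that these entries are negative on the graph and $\|f_\kappa-f\|_{C^r(B)}<\delta/2$.

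Apply Lemma \ref{normal} with $x=(z,y)$, on a ball whose interior contains the graph. It gives games with $d+m+1$ strategies whose dynamics is (\ref{circuit}) up to smooth terms $O(\eps^2)$. Lemma \ref{fen} applies to this family, and yields a graph $y=h(z,\eps)$ with property (ii). On it $\dot z=\eps\tilde f(z)$, where
$$
\tilde f(z)=\ell\big(z,W(z,h(z,\eps))\big)+O(\eps).
$$
As $\eps\to0$, we have $\tilde f\to f_\kappa$ in $C^r(B)$. This proves (i).
\end{proof}

The number of strategies depends neither on $s$ nor on the accuracy. For example, eight strategies simulate the Lorenz system, which has three variables and two products. A smooth field can first be approximated by a polynomial one; the number of strategies then depends on $B,r,\delta$.

\subsection{The number of stable polymorphisms}

Let $S(K,s)$ be the supremum of the number of stable ME over all two-person symmetric games with $K$ strategies.

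\begin{tw}\label{count}
Let $K\ge3$.

I. For every $s>1$ we have $S(K,s)\ge2^{K-3}$.

II. If $s=k/l$ with integers $k>l\ge1$, then $S(K,s)\le k^K/2$.

In particular $2^{K-3}\le S(K,2)\le2^{K-1}$.
\end{tw}

\begin{proof}
I. We use the classical doubling formula for Chebyshev polynomials. Let $d=1$, $m=K-2$, and
$$
w_1=z^2,\qquad w_{j+1}=(w_j-2)^2,\qquad f=2-w_m .
$$
Then $f(2\cos\phi)=-2\cos(2^m\phi)$. Hence $f$ has $2^m$ simple zeros in $(-2,2)$, and $f'<0$ at $2^{m-1}$ of them. By Theorem \ref{univ} these give $2^{K-3}$ stable ME.

II. The ME correspond to the zeros of the map $F(x)=x-s\ln(Ae^x)$ of $\R^K/\R\one$, with $\ln$ and $\exp$ taken coordinatewise. Its derivative is $I-sP$. Multiplying the $i$-th row of $A$ by $e^{c_i}$ replaces $F$ by $F-sc$. By Sard's theorem, and since any finite set of stable ME persists, we may assume that all zeros of $F$ are nondegenerate.

Let $N_\pm$ be the numbers of zeros with $\pm\det(I-sP)>0$ on $\R^K/\R\one$. Since $A$ is positive, $F$ differs from the identity by a bounded map. It is therefore proper and has degree one, so $N_+-N_-=1$. By (\ref{lin}) every stable ME is counted in $N_+$.

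Every ME has a unique positive multiple $y$ with $(Ay)_i=y_i^\theta$. Putting $y_i=t_i^k$ we obtain a solution of
$$
\sum_ja_{ij}t_j^k-t_i^l=0,\qquad i=1,\dots,K.
$$
Up to positive diagonal factors, the Jacobian matrix at this solution is $sP-I$. It is invertible on $\R^K/\R\one$ and has the eigenvalue $s-1\ne0$ on $\one$. Hence the solution is isolated in $\mathbb C^K$. The solution $t=0$ is also isolated, because $l<k$. B\'ezout's inequality gives $N_++N_-+1\le k^K$, that is, $2N_+\le k^K$.
\end{proof}

For comparison, the supports of the evolutionarily stable strategies of a matrix game form an antichain \cite{BC}. Their number is therefore at most $\binom{K}{\lfloor K/2\rfloor}=O(2^K/\sqrt K)$. For large $K$, overmatching players can thus have more stable polymorphisms than any $K\times K$ game has evolutionarily stable strategies.

\medskip\noindent\textbf{Remark.} Theorem \ref{univ} and part I of Theorem \ref{count} also hold for the logit attractiveness $u_i=e^{\nu_i}$, for which $\rho_i=e^{\nu_i}/p_i$. In (\ref{pay}) take $\nu_i=\ln\pi_i+\xi_i+g_i$ and $\gamma=1/2$. Then $\ln\rho_i$ equals the right side of (\ref{taylor}), and the rest is unchanged. Adding a constant makes the payoffs positive and only rescales time.

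\subsection{Games with 3 and 4 strategies}

\begin{cor}\label{chaos}
For every $s>1$ there is a game with three strategies which has a stable limit cycle, and a game with four strategies which has a suspended hyperbolic horseshoe.
\end{cor}

\begin{proof}
Consider a system $\dot x=b\,\ell(x)^2+(\text{affine terms})$, where $b$ is a vector and $\ell$ is a linear form with $\ell(b)\ne0$. Take $\ell$ as the first coordinate, and forms vanishing on $b$ as the others. The system then has the form (\ref{nf}) with $\eps=0$. By Lemma \ref{normal}, its compact hyperbolic invariant sets persist in games.

The planar system $\dot x=\mu x-y+(x-y)^2$, $\dot y=x+\mu y$ is of this kind. At $\mu=0$ it has a Hopf bifurcation with cubic coefficient $-1/2$, by formula (3.4.11) of \cite{GH}. It therefore has a hyperbolic stable cycle for small $\mu>0$.

Wilczak \cite{Wil} proved, with rigorous computer assistance, that for some $c>0$ the Michelson system
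$$
\dot x=y,\qquad\dot y=z,\qquad\dot z=c^2-y-x^2/2
$$
has an orbit homoclinic to a saddle-focus. The divergence is zero, so the real eigenvalue is $-2$ times the real part of the complex ones. Shilnikov's theorem \cite{Shi}, which requires this ratio to exceed $1$ in modulus, gives a suspended hyperbolic horseshoe. The horseshoe persists when $x^2$ is replaced by $(x+\delta z)^2$ with small $\delta\ne0$, and the new system is of the above kind.
\end{proof}

Both numbers of strategies are minimal, since a flow on an interval has no cycles and a planar flow has no horseshoe.

\subsection{Games of common interest}

Now let $A=A^T$, so that both players receive the same payoff. Put
$$
U(p)=\ln(p^TAp)-\frac{2}{1+\theta}\ln\sum_ip_i^{1+\theta}.
$$
This function is homogeneous of degree zero. For integer $s$, the connection between such matrix norm quotients and the stability of tree recursions is known \cite{GSVY}. The next lemma is its counterpart for (\ref{dyn}).

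\begin{lem}\label{pot}
$U$ is strictly increasing along nonstationary trajectories. Its nondegenerate local maxima on the simplex are exactly the stable ME.
\end{lem}

\begin{proof}
Let $\omega_i=p_i^{1+\theta}/\sum_jp_j^{1+\theta}$, $\phi_i=\nu_i/p_i^\theta$ and $\bar\phi=\sum\omega_i\phi_i$. Then $p_i\partial_iU=2\omega_i(\phi_i/\bar\phi-1)$, so the critical points are the ME. Moreover $\dot U$ is $2/\bar\phi$ times the covariance, under $\omega$, of $\phi$ and $\rho=\phi^{\alpha s}$. This is positive unless $\phi$ is constant.

At a ME the matrix $\omega_iP_{ij}$ is symmetric. For $\sum\omega_i\xi_i=0$, replacing $p_i$ by $p_i(1+\xi_i)$ changes $U$ by
$$
\sum_i\omega_i\xi_i\big((P-\theta I)\xi\big)_i+O(|\xi|^3).
$$
This quadratic form is negative definite exactly when all eigenvalues of $P$ on $\R^K/\R\one$ are less than $\theta$. By (\ref{lin}) this is stability.
\end{proof}

Cycles are impossible here, so Theorem \ref{univ} fails for this class. The same normal form would not help either: it would be the gradient of a cubic, and a cubic has at most one nondegenerate local maximum. The next lemma shows that subtracting the fourth power of a single variable removes this obstacle.

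\begin{lem}\label{quartic}
For every $k\ge1$ there are linear forms $l_1,\dots,l_{4k}$ on $\R^{2k+1}$, with no common zero except $0$, and a polynomial $q(z,w)$ of degree at most two, such that
$$
\Psi(z,w)=q(z,w)+\sum_jl_j(w)^3-z^4,\qquad (z,w)\in\R\times\R^{2k+1},
$$
has at least $2^{k+1}$ nondegenerate local maxima.
\end{lem}

Proof: cf. the Appendix, part B.

\begin{tw}\label{common}
Let $s>1$, and let $K\ge16$ be even. Every neighborhood of the coordination matrix $A^0=(1-\theta)\one\one^T+\theta KI$ contains a positive symmetric matrix whose game has at least $2^{\lfloor K/8\rfloor}$ stable ME.
\end{tw}

\begin{proof}
Write $p=(\one+\xi)/K$, and let $\langle\cdot\rangle$ denote the average of the $K$ coordinates. Then $\langle\xi\rangle=0$ and $p^TA^0p=1+\theta\langle\xi^2\rangle$. Up to an additive constant, which we omit from now on, the function $U$ of $A^0$ is
\begin{align}
U_0&=\ln\big(1+\theta\langle\xi^2\rangle\big)-\frac2{1+\theta}\ln\big\langle(1+\xi)^{1+\theta}\big\rangle\notag\\
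&=\theta(1-\theta)\Big[\frac13\langle\xi^3\rangle-\frac{2-\theta}{12}\langle\xi^4\rangle-\frac\theta4\langle\xi^2\rangle^2\Big]+O(|\xi|^5).\label{U0}
\end{align}

Apply Lemma \ref{quartic} with $k=\lfloor K/8\rfloor-1$. Append the three forms $l,\ l,\ -2^{1/3}l$, where $l=-(2-2^{1/3})^{-1}\sum_{j\le4k}l_j$. Since $4k+3\le K/2$, we can then append zero forms until there are $K/2$ forms in all. The sum of the cubes is unchanged, and now $\sum_jl_j=0$.

Label the strategies by the pairs $(j,\pm)$, $j=1,\dots,K/2$. Define vectors $e$ and $\Lambda(w)$ by $e_{j\pm}=\pm1$ and $\Lambda(w)_{j\pm}=l_j(w)$. The linear map $\Lambda$ is injective, and its image is orthogonal to $\one$ and $e$. Let $y$ range over the orthogonal complement of $\one$, $e$ and the image of $\Lambda$. For $\eps>0$ we introduce affine coordinates $(z,w,y)$ on the simplex by
$$
\xi=\eps^6c_1ze+\eps^8c_2\Lambda(w)+\eps^{11}y,\qquad c_1^4=\frac6{\theta(1-\theta^2)},\quad c_2^3=\frac{3K}{2\theta(1-\theta)}.
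$$
The terms of $\langle\xi^3\rangle$ with powers of $\eps$ below $24$ are multiples of
$$
\langle e^3\rangle,\qquad\langle e^2\Lambda(w)\rangle,\qquad\langle e\Lambda(w)^2\rangle,\qquad\langle e^2y\rangle .
$$
They all vanish, because $e^2=\one$ and $\Lambda(w)_{j+}=\Lambda(w)_{j-}$. Hence
$$
\langle\xi^3\rangle=\eps^{24}\,\frac{2c_2^3}K\sum_jl_j(w)^3+O(\eps^{25}).
$$
Both $\langle\xi^4\rangle$ and $\langle\xi^2\rangle^2$ equal $\eps^{24}c_1^4z^4+O(\eps^{25})$. By (\ref{U0}),
$$
\eps^{-24}U_0\to\sum_jl_j(w)^3-z^4
$$
in $C^2$ on bounded sets as $\eps\to0$.

Every polynomial of degree at most two on the simplex equals $p^TAp$ for a unique symmetric matrix $A$. Define $A^\eps$ by
$$
p^TA^\eps p=1+\theta\langle\xi^2\rangle+\eps^{24}\big(q(z,w)-|y|^2\big).
$$
As a polynomial in $\xi$, the last term has coefficients $O(\eps^2)$. Thus $A^\eps\to A^0$, and $A^\eps$ is positive for small $\eps$. Its function $U$ satisfies $\eps^{-24}U\to\Psi(z,w)-|y|^2$ in $C^2$ on bounded sets. Nondegenerate local maxima persist under $C^2$-small perturbations, so Lemma \ref{pot} gives $2^{k+1}$ stable ME.
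\end{proof}

Matrices near $A^0$ are positive definite, so $P$ has positive eigenvalues. The equilibria above are therefore also attracting fixed points of the map $p_i\mapsto\nu_i^s/\sum_j\nu_j^s$. For integer $s\ge2$ this map is the recursion of a ferromagnetic spin system on the $(s+1)$-regular tree, in the sense of \cite{GSVY}. The bound $K+1$ for the Potts model thus fails exponentially under arbitrarily small perturbations of the interaction $A^0$.

\section{Two-Person Asymmetric Games}

\begin{tw}\label{asym}
Let $s_1s_2>1$. If a vector field $f$ on $\R^d$ can be evaluated with $m$ squarings, then asymmetric games with $d+m+1$ strategies in each population simulate $f$. In particular, for $K\ge3$ there is a $K\times K$ game with at least $2^{K-3}$ stable ME.
\end{tw}

\begin{proof}
We first obtain (\ref{nf}) on an attracting manifold. Keep $\kappa_i,L_i,\eta,k_i,\pi_i$ and the meaning of $O(\cdot)$ from Lemma \ref{normal} and its proof, but now put
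$$
\theta=(s_1s_2)^{-1/2}<1,\qquad c=s_2\theta=\frac1{s_1\theta},\qquad\gamma=\frac{(1-\theta)(1+1/c)}2 .
$$
Write $p_i=\pi_i(1+\xi_i)$, $p_i'=\pi_i(1+\xi_i')$, and
$$
\zeta_i=\frac{\alpha_2c\,\xi_i+\alpha_1\xi_i'}{\alpha_1+\alpha_2},\qquad\psi_i=\xi_i'-c\,\xi_i .
$$
For $i\ge1$ set $(\zeta_i,\psi_i,\xi_i')=\eta^2k_i\,(x_i,v_i,x_i')$. Then $(x,v)$ are affine coordinates on the product of the simplices, and $x'-x$ is a constant multiple of $v$. Define
$$
\nu_i=\pi_i^{1/s_1}(1+\theta\xi_i'+\theta g_i),\qquad\nu_i'=\pi_i^{1/s_2}(1+\theta\xi_i),
$$
where $g_0=0$ and $g_i=\gamma\eta^4k_iL_i(x',\eps)$. The payoffs of each population are affine in the state of the other. They are positive by the same estimate as in Lemma \ref{normal}.

For bounded $(x,v)$, Taylor's formula gives
\begin{align*}
c\,\alpha_1^{-1}\ln\rho_i&=\psi_i+g_i+\tfrac12\big(c\,\xi_i^2-\theta\xi_i'^2\big)+O(\eta^6),\\
\alpha_2^{-1}\ln\rho_i'&=-\psi_i+\tfrac12\big(\xi_i'^2-c\,\theta\xi_i^2\big)+O(\eta^6).
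\end{align*}
Since $\sum_{i\ge0}\pi_i\psi_i=0$ and $\xi_0,\xi_0'=O(\eta^3)$, both means $\bar\rho,\bar\rho'$ are again $1+O(\eta^5)$. The quantities $c\,\xi_i$ and $\xi_i'$ differ from $\zeta_i$ by constant multiples of $\psi_i$. Hence for $i\ge1$, up to terms $\eta^4k_i^2v_i\,O(1)+O(\eta^5)$,
$$
c\,\dot\xi_i=\alpha_1\big[\psi_i+g_i+\tfrac12(1/c-\theta)\zeta_i^2\big],\qquad
\dot\xi_i'=\alpha_2\big[-\psi_i+\tfrac12(1-\theta/c)\zeta_i^2\big].
$$
In the coordinates $(x,v)$ this becomes
\begin{align*}
\dot x_i&=\frac{\alpha_1\alpha_2\gamma\,\eta^2}{\alpha_1+\alpha_2}\Big[\kappa_ix_i^2+L_i(x,\eps)+\sum_jv_j\,O(1)+O(\eps^2)\Big],\\
\dot v&=-(\alpha_1+\alpha_2)v+O(\eta^2).
\end{align*}
Over any ball, Lemma \ref{fen} gives an attracting invariant graph $v=h(x,\eps)$ of any prescribed finite smoothness. The invariance equation
$$
(\alpha_1+\alpha_2)h=O(\eta^2)-(\partial_xh)\,\dot x
$$
shows that $h$ is $\eta^2$ times a function with one derivative fewer. On this graph the dynamics is therefore (\ref{nf}), after a constant rescaling of time, with $R_i$ of any prescribed finite smoothness. The proof of Theorem \ref{univ} now applies inside the graph and gives (i).

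It remains to check (ii). Fix $\eps$. Let $v^{(1)}$ be the normal coordinate inside the graph, with its form $Q_1$. Let $v^{(2)}=v-h(x,\eps)$, for which Lemma \ref{fen} gives a multiple of $Q_2=|v^{(2)}|^2$. Near the final manifold, for some $\lambda,C>0$,
$$
\dot Q_2\le-\lambda Q_2,\qquad\dot Q_1\le-\lambda Q_1+C|v^{(1)}||v^{(2)}| .
$$
Hence $Q_1+C'Q_2$ satisfies (ii) for large $C'$. The last statement follows by taking the field $f$ from the proof of Theorem \ref{count}.
\end{proof}

\section{Multi-person Games}

\begin{tw}\label{multi}
Let $ns>1$. If a vector field $f$ on $\R^d$ can be evaluated with $m$ squarings, then symmetric $(n+1)$-person games with $d+m+1$ strategies simulate $f$. For $K\ge3$ there is such a game with $K$ strategies and at least $2^{K-3}$ stable ME. Stable cycles occur with three strategies, and horseshoes with four.
\end{tw}

\begin{proof}
Given a positive matrix $A$, put $a_{i;j_1\dots j_n}=a_{ij_1}\cdots a_{ij_n}$. Then $\nu_i=(Ap)_i^n$, so (\ref{dyn}) coincides with the dynamics of the two-person game $A$ at sensitivity $ns$. Apply Theorems \ref{univ} and \ref{count} and Corollary \ref{chaos}.
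\end{proof}

In groups of three, all these phenomena are thus possible already under strict matching.

\section{Conclusions}

For each of the three classes of games with positive payoffs, $\sigma=1$ is an exact threshold. Up to it, every population forgets its initial composition. Above it, suitable games approximate any polynomial dynamics, and there can be exponentially many stable outcomes. For two-person symmetric games with $s=2$, the largest number of stable polymorphisms is of order exactly $2^K$.

The constructions are local. The games with many stable equilibria form open sets, but these sets may be very small, and the equilibria lie close together. We make no claim about typical games or about the sizes of the basins of attraction.

Several problems remain. We have not closed the factor $4$ in Theorem \ref{count}, nor determined the growth rate of $S(K,s)$ for $s>1$, $s\ne2$. For irrational $s$ we have proved no exponential upper bound. The exponent $1/8$ for games of common interest is probably not the best. It would also be useful to know how many stable polymorphisms survive the fluctuations of a large finite population.

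\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Theorem \ref{low}}

A ME exists by Brouwer's theorem, applied to the map $p_i\mapsto\nu_i^s/\sum_j\nu_j^s$, taken for both populations at once in the asymmetric case. We mark one ME and its payoffs with a star. For positive vectors put
$$
D(x,y)=\max_i\ln(x_i/y_i)-\min_i\ln(x_i/y_i).
$$
Let $i$ attain the maximum and $j$ the minimum in $D(p,p^*)$. Then $\frac d{dt}\ln(p_i/p_j)=\rho_i-\rho_j$, and
$$
\ln(\rho_i/\rho_j)\le\alpha\big[sD(\nu,\nu^*)-D(p,p^*)\big].
$$
Hence the right derivative of $D(p,p^*)$ is negative whenever the bracket is negative.

Consider an $(n+1)$-person game, including the case $n=1$. The ratio $\nu_i/\nu_i^*$ is an average, with positive weights, of all products of $n$ ratios $p_j/p_j^*$. Thus $D(\nu,\nu^*)<nD(p,p^*)$ for $p\ne p^*$. If $ns\le1$, the function $V=D(p,p^*)$ is strictly decreasing away from $p^*$.

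For an asymmetric game put $D_1=D(p,p^*)$, $D_2=D(p',p'^*)$ and $V=\max(D_1,s_1D_2)$. As above, $D(\nu,\nu^*)\le D_2$ and $D(\nu',\nu'^*)\le D_1$, and each inequality is strict unless its right side is zero. If $V=D_1>0$, this gives $s_1D(\nu,\nu^*)<D_1$. If $V=s_1D_2>0$, it gives $s_2D(\nu',\nu'^*)<D_2$, because $s_2D_1\le s_1s_2D_2\le D_2$. So $V$ is again strictly decreasing away from the chosen ME.

In both cases the sublevel sets of $V$ are compact subsets of the interior. Since $V$ is constant on each $\omega$-limit set, every interior trajectory converges to the chosen ME, which is therefore unique. \qed

\subsection{Proof of Lemma \ref{quartic}}

We construct polynomials $\Phi_k$, $k\ge0$, in $2k+1$ variables, one of which is called $t_k$, with the following properties:
\begin{itemize}
\item $\Phi_k+t_k^4$ is a polynomial of degree at most two plus a sum of cubes of $4k$ linear forms;
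\item for $k\ge1$ these forms span all linear forms;
\item $\Phi_k$ has at least $2^{k+1}$ nondegenerate local maxima.
\end{itemize}
Start with $\Phi_0=t_0^2-t_0^4$.

Given $\Phi_k$, substitute $t_k=a-c$, with $c$ so large that $a>0$ at the $2^{k+1}$ maxima. Denote the other variables by $w$. Then $\Phi_k=C(a,w)-a^4$, where $C$ has degree at most three. The cubic part of $C$ is $4ca^3$ plus the old $4k$ cubes, with $a$ in place of $t_k$. With two new variables $t=t_{k+1}$ and $b$, and a small $\delta>0$, define
$$
\Phi_{k+1}=-(t^2-a)^2+\delta^4\,(2tab-b^2-a^3)+\delta^6\,\big(C(a,w)-ab^2\big).
$$
Its only term of degree four is $-t^4$. The first summand will force $a\approx t^2$, and the second $b\approx ta$. The cubic term $-ab^2$ then plays the role of $-a^4$.

To make this precise, take $(a,w)$ near one of the old maxima. For each choice of sign, introduce local coordinates $X,Y$ by
$$
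t=\pm\sqrt{a+\delta^3X},\qquad b=ta+\delta Y .
$$
The identity $2tab-b^2-a^3=-(b-ta)^2+a^2(t^2-a)$ gives
$$
\delta^{-6}\Phi_{k+1}=-X^2-Y^2+\delta a^2X+C(a,w)-a(ta+\delta Y)^2 .
$$
As $\delta\to0$, this converges locally in $C^2$ to $-X^2-Y^2+\Phi_k$. For small $\delta$, each old maximum therefore gives two nondegenerate local maxima, one for each sign of $t$, and all of them are distinct. Fix such a $\delta$.

The cubic part of $\Phi_{k+1}$ consists of $\delta^6$ times the old cubes, which are again cubes, and of
$$
a\,(2t^2+2\delta^4tb-\delta^6b^2)+(4c\delta^6-\delta^4)\,a^3 .
$$
Choose $\lambda,\mu>0$ with $2(\lambda^3-\mu^3)=4c\delta^6-\delta^4$. The quadratic form in the first parentheses has negative determinant. It can thus be written as $6\lambda u^2-6\mu v^2$, with independent linear forms $u,v$ in $t,b$. The displayed expression then equals
$$
(\lambda a+u)^3+(\lambda a-u)^3+(-\mu a+v)^3+(-\mu a-v)^3 .
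$$
The four new forms span $a,t,b$. This completes the induction.

Finally, let $w$ denote all the variables of $\Phi_k$, and put
$$
\Psi(z,w)=\Phi_k(w)+t_k^4-z^4-\delta^{-2}(z-t_k)^2,
$$
with a new small $\delta>0$. This polynomial has the required form. After the substitution $z=t_k+\delta Z$, it converges locally in $C^2$ to $\Phi_k(w)-Z^2$ as $\delta\to0$. For small $\delta$ it therefore has at least $2^{k+1}$ nondegenerate local maxima. \qed

\begin{thebibliography}{99}

\bibitem{Pla} T. P{\l}atkowski, Cooperation in two-person evolutionary games with complex personality profiles, J. Theor. Biol. 266 (2010) 522--528.

\bibitem{PZ} T. P{\l}atkowski, J. Zakrzewski, Game dynamics for players with social and material preferences, arXiv:1203.6749 (2012).

\bibitem{Her} R. J. Herrnstein, The Matching Law, Harvard University Press, 1997.

\bibitem{Baum} W. M. Baum, On two types of deviation from the matching law: bias and undermatching, J. Exp. Anal. Behav. 22 (1974) 231--242.

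\bibitem{RPS} T. P{\l}atkowski, J. Zakrzewski, Asymptotically stable equilibrium and limit cycles in the Rock--Paper--Scissors game in a population of players with complex personalities, Physica A 390 (2011) 4219--4226.

\bibitem{KRK} C. K\"ulske, U. A. Rozikov, R. M. Khakimov, Description of the translation-invariant splitting Gibbs measures for the Potts model on a Cayley tree, arXiv:1310.6220 (2013).

\bibitem{GSVY} A. Galanis, D. \v{S}tefankovi\v{c}, E. Vigoda, L. Yang, Ferromagnetic Potts model: refined \#BIS-hardness and related results, arXiv:1311.4839 (2013).

\bibitem{Smale} S. Smale, On the differential equations of species in competition, J. Math. Biol. 3 (1976) 5--7.

\bibitem{AFP} G. P. Andrade, R. Frongillo, G. Piliouras, Learning in matrix games can be arbitrarily complex, arXiv:2103.03405 (2021).

\bibitem{KV} V. Kozlov, S. Vakulenko, On chaos in Lotka--Volterra systems: an analytical approach, Nonlinearity 26 (2013) 2299--2314.

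\bibitem{Dack} A. Dack, B. Qureshi, T. E. Ouldridge, T. Plesa, Recurrent neural chemical reaction networks that approximate arbitrary dynamics, arXiv:2406.03456 (2024).

\bibitem{Bir} G. Birkhoff, Extensions of Jentzsch's theorem, Trans. Amer. Math. Soc. 85 (1957) 219--227.

\bibitem{Fen} N. Fenichel, Geometric singular perturbation theory for ordinary differential equations, J. Differential Equations 31 (1979) 53--98.

\bibitem{Jones} C. K. R. T. Jones, Geometric singular perturbation theory, in: Dynamical Systems, Lecture Notes in Math. 1609, Springer, 1995, 44--118.

\bibitem{BC} D. T. Bishop, C. Cannings, Models of animal conflict, Adv. Appl. Probab. 8 (1976) 616--621.

\bibitem{GH} J. Guckenheimer, P. Holmes, Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields, Springer, 1983.

\bibitem{Wil} D. Wilczak, The existence of Shilnikov homoclinic orbits in the Michelson system: a computer assisted proof, Found. Comput. Math. 6 (2006) 495--535.

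\bibitem{Shi} L. P. Shilnikov, A contribution to the problem of the structure of an extended neighborhood of a rough equilibrium state of saddle-focus type, Math. USSR Sbornik 10 (1970) 91--102.

\end{thebibliography}
\end{document}
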